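# Data-driven multinomial random forest: A short proof of strong consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the data-driven multinomial random forest (DMRF) of Chen, Wang and Lei is strongly consistent for classification and regression. The proof does not study the side lengths of the leaves. It counts the samples in the leaves crossed by one fixed hyperplane, and a one-step induction shows that their expected proportion tends to zero. Two union bounds complete the argument, and no consistency theorem for partitioning rules or bagging is quoted. The conditions on the minimum node size are unchanged: $k_n/\log n\to\infty$ and $k_n/n\to0$. The assumption of a positive density on the unit cube is weakened to continuity of the marginal distributions, and the assumption on the distribution of the split points is removed.

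## 1. Introduction

A random forest (RF) [1] predicts by a vote or an average over randomized decision trees. It is strongly consistent if its risk, conditional on the training set, converges almost surely to the smallest possible value. This is difficult to prove when the same samples choose the splits and label the leaves, since the responses in a leaf then depend on the way the leaf was chosen.

Chen, Wang and Lei [2] introduced a forest of this kind, DMRF. Each node either takes the greedy split or draws a split from two softmax distributions. Their main result [2, Theorems 3.1 and 3.2] is that DMRF is strongly consistent when the minimum node size satisfies $k_n/\log n\to\infty$ and $k_n/n\to0$. Their argument bounds cell sizes from below to show that a tree keeps growing, and then from above to show that its leaves shrink. It finishes by quoting three general theorems, on bagging, partitioning classifiers and partitioning regressors.

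This paper replaces that route by one observation. If a node is split parallel to a given hyperplane, then at most one child is crossed by the hyperplane. With probability bounded away from zero, DMRF makes such a split and gives each child at least a quarter of the samples. Hence few samples end in crossed leaves. A step function is constant on every leaf that is not crossed by one of finitely many hyperplanes, so the tree reproduces it almost everywhere in the limit. Since step functions are dense in $L^2$, only the noise remains to be controlled.

Besides elementary probability, we use Hoeffding's inequality, the strong law of large numbers and the density of step functions. One lemma gives both the classification theorem and the regression theorem, the latter for every square-integrable response.

## 2. Related work

Biau, Devroye and Lugosi [3] showed that voting and bagging preserve weak consistency. Denil et al. [4], the Bernoulli RF [5] and the multinomial RF [6] obtain weak consistency by using separate samples for the splits and the labels. The lower bound on softmax probabilities that we use comes from [6] and is also used in [2]. Bladt and Lemvig [7] recently gave elementary proofs of strong consistency for forests with separate samples. DMRF does not make this separation.

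For trees that reuse their samples, the standard tools are the theorems of Lugosi and Nobel [8] and Nobel [9]; see also [10, Chapter 21]. They require the cells to shrink. The proof in [2] verifies shrinkage by treating the split position as uniform on the side of the cell, although DMRF selects it among the sample values with data-dependent weights. That proof also infers almost sure shrinkage from a bound in expectation, and for regression it applies a theorem for partitions fixed in advance [11, Chapter 23]. Our proof needs none of these steps.

Forests in which every feature has a chance of being chosen and every split is balanced were studied by Meinshausen [12] and by Wager and Walther [13]. The latter control all leaves at once by approximating them with a finite family of boxes. Bettinger, Portier and Saumard [14] also control individual cells rather than whole partitions, for sub-Gaussian noise and Lipschitz regression functions. Our Lemma 3.2 is a basic bound of this Vapnik–Chervonenkis type, and its part (b) is essentially the bounded case of [14, Theorem 2]. Our truncation of the response follows the usual pattern of universal consistency proofs [11].

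The observation about crossed children is taken from the analysis of range queries in $k$-$d$ trees [15,16]. The closest statistical precedent is the median tree, a $k$-$d$ tree that is consistent under continuous marginals; see [10, Section 20.3] and [17]. We claim no novelty for counting crossed cells. Our contribution is to apply the count to DMRF with each cell weighted by its number of samples. The greedy splits can then be arbitrarily unbalanced and can depend on the responses in any way.

Section 3 describes DMRF and states the lemmas and theorems. Section 4 discusses the hypotheses, and Section 5 concludes. The proofs are in the appendix.

## 3. The DMRF algorithm and its strong consistency

### 3.1 Classification DMRF

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d., with $X\in\mathbb R^D$ and $Y\in\{1,\dots,c\}$, and let $D_n$ consist of the pairs with indices $1,\dots,n$. Write $\mu$ for the law of $X$ and $\|\cdot\|$ for the norm of $L^2(\mu)$. A *box* is a product of $D$ intervals. The forest has $M$ trees, each grown by the following procedure from [2]. We abbreviate $k_n$ to $k$.

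#### 3.1.1 Training sample sampling

Each index $i\le n$ is put into a set $S$ independently with probability $q$, and the draw is repeated if $S$ is empty. For a box $A$ and a variable $Z=z(X,Y)$, write $Z_i=z(X_i,Y_i)$ and

$$N(A)=\#\{i\in S:X_i\in A\},\qquad \bar Z_A=\frac1{N(A)}\sum_{i\in S:\,X_i\in A}Z_i .$$

#### 3.1.2 Split point training process

The root is $\mathbb R^D$. A split on feature $j$ at value $v$ divides a node into its parts with $x_j\le v$ and $x_j>v$.

The parameter $k$ is the minimum node size, as it is defined in [2] and used in the proofs there. Thus, in a node with $N$ samples, the candidate values of a feature are its $r$-th smallest sample values for $k\le r\le N-k$. A node without candidates is a leaf. Section 4.2 treats another reading of the stopping rule.

At every other node, $d=\lfloor\sqrt D\rfloor$ features are selected uniformly at random. With probability $p$, the candidate split on these features with the largest Gini reduction is taken. Otherwise the split is drawn in two steps.

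① One of the $d$ features is drawn, with probabilities proportional to $\exp(B_1\tilde I_j)$.

② One candidate value of that feature is drawn, with probabilities proportional to $\exp(B_2\tilde I^{(j)}_r)$.

The scores $\tilde I_j$ and $\tilde I^{(j)}_r$ are min–max normalized impurity reductions, with $0/0=0$. The consistency proof uses only that they lie in $[0,1]$.

#### 3.1.3 Leaf node label determination

Let $A_n(x)$ be the leaf containing $x$, and define the leaf average

$$T_nZ(x)=\bar Z_{A_n(x)} .$$

For a given tree, $T_n$ is linear in $Z$. The class frequencies are $\gamma^{(l)}=T_n\mathbf 1_{\{Y=l\}}$, and the tree predicts a class $\hat y(x)$ that maximizes $\gamma^{(l)}(x)$. The forest predicts a class $\bar y(x)$ with the most votes among $\hat y^{(1)}(x),\dots,\hat y^{(M)}(x)$.

#### 3.1.4 Strong consistency proof of classification DMRF

**Definition 3.1** ([2, Definition 3.2]): The forest is strongly consistent if $L_n=P(\bar y(X)\ne Y\mid D_n)$ converges almost surely to the Bayes risk $L^*$.

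We work under the following assumption.

**(H)** Each coordinate of $X$ has a continuous distribution function. The parameters $0<q\le1$, $0\le p<1$ and $0\le B_1,B_2<\infty$ are fixed. Moreover, $k_n/\log n\to\infty$ and $k_n/n\to0$.

The first condition holds whenever $X$ has a density. It ensures that almost surely no two samples share a feature value, which we assume from now on. The condition $p<1$ is implicit in [2] and cannot be dropped (Section 4.1). Put

$$\delta=\frac{(1-p)e^{-B_1-B_2}}{2D},\qquad \theta=1-\frac\delta4<1 .$$

**Definition 3.2:** The hyperplane $H=\{x_j=a\}$ *crosses* a box if the box meets both $\{x_j\le a\}$ and $\{x_j>a\}$. We write $W_H$ for the sum of $N(A)$ over the leaves $A$ crossed by $H$.

**Lemma 3.1:** Under (H), for every such hyperplane and every integer $t\ge0$,

$$E[W_H\mid D_n]\le\theta^t n+2^{t+2}k .$$

Consequently $E[W_H\mid D_n]/n\to0$ almost surely.

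**Lemma 3.2:** Let $X$ have continuous marginal distribution functions. Let $k\ge2D$ and $\varepsilon,b>0$, and let $U=u(X,Y)$ satisfy $|U|\le b$ and $E[U\mid X]=0$. There is an event $G_n$ with

$$P(G_n^c)\le n^{2D}\left(q^{-1}e^{-k}+2e^{-k\varepsilon^2/(2b^2)}\right)$$

on which every box $A$ satisfies

(a) $nq\,\mu(A)\le5\max\{N(A),k\}$;

(b) $|\bar U_A|\le\varepsilon$ if $N(A)\ge k$.

Lemma 3.1 concerns only the randomness of the algorithm, while Lemma 3.2 does not involve the tree. Together they show that leaf averages converge.

**Lemma 3.3:** Assume (H). Let $Z=z(X,Y)$ satisfy $EZ^2<\infty$, and put $f(x)=E[Z\mid X=x]$. Then

$$E\left[\|T_nZ-f\|^2\mid D_n\right]\to0\quad\text{almost surely.}$$

Taking $Z$ to be the indicator of a class gives the first theorem.

**Theorem 3.1:** Under (H), classification DMRF is strongly consistent for any number of trees $M$, which may depend on $n$.

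### 3.2 Regression DMRF

#### 3.2.1 Regression DMRF algorithm

Now $Y$ is real, and the mean squared error criterion of [2] replaces the Gini reduction. A tree predicts $T_nY(x)$, and the forest prediction $\bar y(x)$ is the average over the $M$ trees. The proofs of the three lemmas do not use the form of the criterion, so they apply unchanged.

#### 3.2.2 Strong consistency proof of regression DMRF

As in [2, Definition 3.5], the response satisfies $EY^2<\infty$. Let $f(x)=E[Y\mid X=x]$.

**Definition 3.3** ([2, Definition 3.4]): The forest is strongly consistent if $E[(\bar y(X)-f(X))^2\mid D_n]\to0$ almost surely.

Taking $Z=Y$ in Lemma 3.3 gives the second theorem.

**Theorem 3.2:** Under (H) and $EY^2<\infty$, regression DMRF is strongly consistent for any number of trees $M$, which may depend on $n$.

## 4. Discussion

This section explains three points in the reading of [2]. The proofs of Theorems 3.1 and 3.2 do not depend on it.

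### 4.1 The effect of $p$

The theorems in [2] do not list the condition $p<1$, but the contraction factor in their proof equals $1$ when $p=1$. A checkerboard example of the usual kind shows that the condition is necessary.

**Proposition 4.1:** If $p=1$, classification DMRF can be inconsistent even when $X$ is uniform on $[0,1]^D$ and the rest of (H) holds.

### 4.2 The stopping rule

Both proofs in [2] rely on leaves with at least $k_n$ samples, and we have followed that convention. One sentence of [2, Section 3.1.2] can also be read as splitting until a node has fewer than $k_n$ samples. A short addition to our proof covers this variant for classification and for bounded responses. We make no claim about the variant for unbounded responses.

**Proposition 4.2:** Suppose that a node is split exactly when it has $N\ge k$ samples, and that all ranks $1\le r\le N-1$ are candidates. Then Theorem 3.1 still holds, and so does Theorem 3.2 for bounded $Y$.

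### 4.3 The randomness of the algorithm

The risks defined in [2], and used here, condition on $D_n$ and average over the randomness of the algorithm. Theorem 3.1 would be false without this averaging.

To see this, take $M=1$, $X$ uniform on $[0,1]^2$ and $k=\lceil n/\log n\rceil$, and let the class record whether $x_1>1/2$. The tree has at most $\log n$ splits, each on a uniformly chosen feature. So, whatever the data, it never uses feature 1 with probability at least $2^{-\log n}\ge1/n$. If the tree is drawn independently for each $n$, the second Borel–Cantelli lemma shows that its realized error is $1/2$ infinitely often, whereas $L^*=0$.

## 5. Conclusions and future works

① The strong consistency of DMRF follows from one induction and two union bounds. It requires no estimate of tree depth or cell diameter and no general consistency theorem.

② Classification and regression are handled by the same lemma, with subsampling included. The features need only have continuous marginals.

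③ Apart from the minimum node size, the proof uses one property of the splitting rule: in every large node, each feature receives a balanced split with probability at least $\delta$.

Natural next questions are the case of features with atoms and the rate at which $p$ may tend to $1$ with $n$.

## Appendix

We use two textbook facts.

- **Hoeffding's inequality** [18]. If $\xi_1,\dots,\xi_m$ are independent and centered with $|\xi_i|\le b$, then $P(|m^{-1}\sum_i\xi_i|>\varepsilon)\le2e^{-m\varepsilon^2/(2b^2)}$.
- **Density of step functions.** Finite linear combinations of indicators of boxes $\prod_j(a_j,b_j]$ are dense in $L^2(\mu)$ for every Borel probability measure $\mu$ on $\mathbb R^D$.

### The proof of Lemma 3.1

Fix $D_n$, $S$ and $H=\{x_j=a\}$. Call a split *balanced* if each child receives at least a quarter of the samples of the node.

Consider a node with $N\ge4k$ samples. Feature $j$ has at most $N-1$ candidate ranks. They include all integers in $[N/4,3N/4]$, of which there are at least $\lfloor N/2\rfloor$. So at least half of the candidates are balanced. A draw among $m$ items with weights in $[1,e^B]$ gives each item probability at least $e^{-B}/m$. Therefore

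$$P(\text{balanced split on feature }j)\ge\frac dD\cdot(1-p)\cdot\frac{e^{-B_1}}d\cdot\frac{e^{-B_2}}2=\delta. \tag{1}$$

Let $N'$ be the total number of samples in the children crossed by $H$. Always $N'\le N$. After a split on feature $j$, at most one child is crossed, so $N'\le3N/4$ if that split is balanced. By (1), $EN'\le\theta N$.

Let $w(A)$ be the expected number of samples in the crossed leaves of the subtree grown from a node $A$. We show by induction on $t$ that every node satisfies

$$w(A)\le\theta^tN(A)+2^{t+2}k .$$

Since $w(A)\le N(A)$, this is clear if $t=0$ or $N(A)<4k$. Otherwise, an uncrossed child contributes nothing, and the induction hypothesis for the at most two crossed children gives

$$w(A)\le\theta^{t-1}EN'+2\cdot2^{t+1}k\le\theta^tN(A)+2^{t+2}k .$$

Apply this at the root and average over $S$ to get the stated bound. For the limit, divide by $n$, let $n\to\infty$, and then let $t\to\infty$. □

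### The proof of Lemma 3.2

(a) Cut each axis into $n$ intervals of marginal probability $1/n$. A *grid box* is a box whose sides are unions of consecutive such intervals. There are at most $n^{2D}$ nonempty grid boxes.

Fix a grid box $A'$. Without the redrawing of an empty $S$, the count $N(A')$ would be binomial with parameters $n$ and $q\mu(A')$. Redrawing conditions on an event of probability at least $q$. Hence

$$Ee^{-N(A')}\le q^{-1}\left(1-(1-e^{-1})q\mu(A')\right)^n\le q^{-1}e^{-nq\mu(A')/2}.$$

By Markov's inequality, $P(nq\mu(A')>2N(A')+2k)\le q^{-1}e^{-k}$. So, outside an event of probability at most $n^{2D}q^{-1}e^{-k}$, all grid boxes satisfy $nq\mu(A')\le2N(A')+2k$.

Given any box $A$, move its $2D$ faces inward to the grid. This leaves a possibly empty grid box $A'\subset A$ and removes mass at most $2D/n$. Thus

$$nq\mu(A)\le2N(A)+2k+2D\le5\max\{N(A),k\}.$$

(b) Condition on $S$ and $X_1,\dots,X_n$. The $U_i$ are then independent and centered. A nonempty set of the form $\{i\in S:X_i\in A\}$ is determined by the smallest and largest value of each feature on it. So there are at most $n^{2D}$ such sets. Apply Hoeffding's inequality to each one that has at least $k$ elements, and add the probabilities. □

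### The proof of Lemma 3.3

Fix $\varepsilon>0$. Choose a step function $h$ with $\|f-h\|\le\varepsilon$, and a bounded truncation $Z'$ of $Z$ with $E(Z-Z')^2\le\varepsilon^2$. Then $Z=h(X)+U+V$, where

$$U=Z'-E[Z'\mid X],\qquad V=(f-h)(X)+\bigl(Z-Z'-E[Z-Z'\mid X]\bigr).$$

The variable $U$ is bounded and $E[U\mid X]=0$. The two summands of $V$ are orthogonal, so $EV^2\le2\varepsilon^2$. Writing $T_nh$ for $T_n(h(X))$, linearity gives

$$\|T_nZ-f\|^2\le4\left(\|T_nh-h\|^2+\|T_nU\|^2+\|T_nV\|^2+\varepsilon^2\right). \tag{2}$$

Take $n$ so large that $2D\le k<nq/5$, and let $G_n$ be the event of Lemma 3.2.

*On $G_n$.* Part (a), applied to the root, gives $|S|>k$. So every leaf $A$ has at least $k$ samples, and

$$\mu(A)\le\frac{5N(A)}{nq},\qquad|\bar U_A|\le\varepsilon. \tag{3}$$

Let $\mathcal H$ be the finite set of hyperplanes containing the faces of the boxes that define $h$. On a leaf crossed by none of them, $h$ is constant and $T_nh=h$. On the other leaves, $|T_nh-h|\le2\sup|h|$. By (3) and the Cauchy–Schwarz inequality,

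$$\|T_nh-h\|^2\le\frac{20\sup|h|^2}{nq}\sum_{H\in\mathcal H}W_H,\qquad \|T_nU\|^2\le\varepsilon^2,$$

$$\|T_nV\|^2\le\frac5{nq}\sum_{\text{leaves }A}N(A)\,(\bar V_A)^2\le\frac5{nq}\sum_{i=1}^nV_i^2 .$$

Insert these bounds in (2). Lemma 3.1 and the strong law of large numbers give, almost surely,

$$\limsup_{n\to\infty}E\left[\|T_nZ-f\|^2\mathbf 1_{G_n}\mid D_n\right]\le4\left(2\varepsilon^2+\frac{10\varepsilon^2}q\right).$$

*Off $G_n$.* Every leaf contains a sample, so $\|T_nZ-f\|^2\le2\sum_{i\le n}Z_i^2+2\|f\|^2$. This bound depends only on $D_n$, and it is almost surely $O(n)$ by the strong law. Since $k/\log n\to\infty$, Lemma 3.2 gives

$$E\sum_nnP(G_n^c\mid D_n)=\sum_nnP(G_n^c)<\infty .$$

Hence $nP(G_n^c\mid D_n)\to0$ almost surely, and so $E[\|T_nZ-f\|^2\mathbf 1_{G_n^c}\mid D_n]\to0$ almost surely.

Add the two contributions and let $\varepsilon\to0$ along a sequence. □

### The proof of Theorem 3.1

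Let $\eta_l(x)=P(Y=l\mid X=x)$ and $\Delta_l=\max_{l'}\eta_{l'}-\eta_l\ge0$. Then $L_n-L^*=E[\Delta_{\bar y(X)}(X)\mid D_n]$.

The winning class receives at least $M/c$ votes, and each tree votes for a class of largest frequency in its leaf. So, at every $x$,

$$\Delta_{\bar y}\le\frac cM\sum_{m=1}^M\Delta_{\hat y^{(m)}},\qquad\Delta_{\hat y}\le\sum_{l=1}^c|\gamma^{(l)}-\eta_l| .$$

Given $D_n$, all trees have the same law. The Cauchy–Schwarz inequality and Lemma 3.3 with $Z=\mathbf 1_{\{Y=l\}}$ now give

$$0\le L_n-L^*\le c\sum_{l=1}^cE\left[\|\gamma^{(l)}-\eta_l\|^2\mid D_n\right]^{1/2}\to0$$

almost surely. □

### The proof of Theorem 3.2

By convexity of the square and Lemma 3.3 with $Z=Y$,

$$E\left[\|\bar y-f\|^2\mid D_n\right]\le E\left[\|T_nY-f\|^2\mid D_n\right]\to0$$

almost surely. □

This completes the proof of the main results. The two remaining proofs concern Section 4 only.

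### The proof of Proposition 4.1

Take $D=9$, $q=1$, $M=1$, $k=\lceil n/\log n\rceil$ and two classes, with

$$\eta_1(x)=\frac12+\frac14\operatorname{sign}\left((x_1-\tfrac12)(x_2-\tfrac12)\right)+\frac1{28}\sum_{j=3}^9(x_j-\tfrac12).$$

Then $L^*=1/4$, while a classifier that ignores $x_1$ and $x_2$ has error at least $3/8$.

Apply Hoeffding's inequality to the grid boxes, and enclose an arbitrary box between two of them. By the Borel–Cantelli lemma, almost surely for large $n$, the empirical frequencies of $\{X\in A\}$ and $\{X\in A,Y=1\}$ are within $n^{-1/3}$ of their probabilities for all boxes $A$. For large $n$, every box with at least $k$ samples therefore has mass at least $1/(2\log n)$, and its class-1 frequency is within $n^{-1/4}$ of the mean of $\eta_1$ over it.

A split into proportions $\lambda$ and $1-\lambda$, with class-1 frequencies $\pi$ and $\pi'$, has Gini reduction $2\lambda(1-\lambda)(\pi-\pi')^2$. Consider an internal node none of whose ancestors was split on feature 1 or 2.

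- A split on feature 1 or 2 gives children with equal means of $\eta_1$. Its reduction is at most $2n^{-1/2}$.
- A median split on a feature $j\ge3$ gives means that differ by $\ell/56$, where $\ell\ge1/(2\log n)$ is the $j$-th side length of the node within the cube. Its reduction is at least a positive constant times $(\log n)^{-2}$.

Each set of $d=3$ features contains some $j\ge3$. So, for large $n$, the greedy tree never uses feature 1 or 2, and $L_n\ge3/8$. □

### The proof of Proposition 4.2

Inequality (1) now holds at every node that is split, and Lemma 3.1 is unchanged.

Perform the splits one at a time. The number of current cells with at least $k/4$ samples never decreases, rises by one at each balanced split, and never exceeds $4n/k$. Each split is balanced with conditional probability at least $\delta$. Hence the expected number of leaves, given $D_n$, is at most $1+4n/(\delta k)$.

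Repeat the proof of Lemma 3.3 for bounded $Z$, applying Lemma 3.2 with $k'=\lceil\sqrt{k\log n}\,\rceil$ in place of $k$. Note that $k'/\log n\to\infty$ and $k'/k\to0$. On $G_n$, the leaves with at least $k'$ samples satisfy (3), and their contribution is bounded as before. Each other leaf has mass at most $5k'/(nq)$, and $|T_nZ-f|\le2\sup|Z|$ on it. These leaves therefore contribute $O(k'/k)$ to the conditional risk.

So Lemma 3.3 holds for bounded $Z$, and the proofs of the two theorems apply. □
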